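# Anti-coincidence testing of an arbitrary n-qubit pure state by product filters with subpolynomial overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** A known $n$-qubit pure state is tested by counting the events of a Poisson source behind filters. It is shown that every target admits a fixed time allocation among product vectors orthogonal to it, under which every state of fidelity $F$ passes with probability at least $(1-F)/(2^nK_n)$, where $K_n=\exp O(\sqrt{\log n\log\log n})=n^{o(1)}$. Even entangled vectors orthogonal to the target cannot guarantee more than $(1-F)/(2^n-1)$, and earlier work gives only $K_n=O(n)$. For known flux and dark count rate, this determines up to a factor $n^{o(1)}$ the worst-case time needed to distinguish the ideal target from all states of fidelity at most $1-\varepsilon$, $\varepsilon\le1/2$, with adaptive product filters of any rank. The allocation is obtained by duality and is not explicit, and the improvement is asymptotic in $n$.

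## I. Introduction

In many optical experiments, each party places one filter in front of one detector, and only simultaneous detections are recorded. An absorbed particle then leaves no record. The resource is measurement time, and a design is an allocation of this time among filters.

Hayashi, Tomita and Matsumoto [1] formulated entanglement testing in this Poisson distribution framework, and their designs were demonstrated in [2]. For a two-qubit Bell state of high fidelity, they found that most of the time should go to *anti-coincidence vectors*, that is, product vectors orthogonal to the target. Their six anti-coincidence projections average to one third of the projection onto the orthogonal complement of the target. No family of entangled vectors in that complement does better. We ask whether product vectors remain nearly this good for every target and any number of qubits.

The related question in the POVM framework has been studied intensively. Single-qubit measurements certify stabilizer states [3] and typical states [4–6] efficiently. For arbitrary targets, Li and Zhu [7] obtained an overhead $2^{n-1}$, and Gupta, He and O'Donnell [8] obtained an overhead $n$ for qubits. The test of [8] rejects with probability at least $(1-F)/n$. Its rejecting outcomes form half of a basis of product vectors and are orthogonal to the target. Used as filters, they give the passing probability $2(1-F)/(n2^n)$. This is the best earlier bound for our problem that we know. The authors of [8] asked whether the factor $n$ is necessary in their framework.

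We show that it is unnecessary in the Poisson framework, where it can be replaced by $n^{o(1)}$ for every $n$-qubit target. We also show that the GHZ state is the hardest target up to such a factor, even with adaptive product filters of any rank and with dark counts. Our filters need not be the outcomes of one sequential measurement, so we make no claim about copy complexity in the POVM framework.

The proof starts from the discrimination theorem of Walgate *et al.* [9] and the qubit-by-qubit telescoping of [8]. The factor $n$ arises because each qubit is charged separately. We instead bound the charges of all remaining qubits together. Their collective part is paid for by a potential, in the spirit of correlation rounding [10]. The remaining part has large effective rank, and we show that essentially only a small fraction of the steps of a random sequential measurement can affect it. This gives a recursion in the number of qubits.

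Section II gives the testing scheme and the results. Section III gives the dual form of the allocation problem, and Section IV solves the recursion. Sections V and VI give the tests for known and unknown flux, and Section VII compares them with adaptive designs. The appendices prove the three main lemmas.

## II. Testing scheme for an n-qubit state

Let $\psi\in(\mathbb C^2)^{\otimes n}$, $n\ge3$, be the target, $\sigma$ the true state, and $F=\langle\psi|\sigma|\psi\rangle$. While the filter is the projection $P$, counts arrive with intensity $\lambda\operatorname{Tr}P\sigma+\delta$, where $\lambda$ is the flux and $\delta$ is the dark count rate. A *product filter* has the form $P_1\otimes\cdots\otimes P_n$. The hypotheses are
$$H_0:F\le1-\varepsilon\quad\text{versus}\quad H_1:F>1-\varepsilon .$$
Let $Z(\psi)$ be the set of unit product vectors orthogonal to $\psi$.

**Theorem 1.** *There is an absolute constant $C_0$ such that the following holds with*
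$$K_n=\min\bigl\{n,\ \exp\bigl(C_0\sqrt{\ln n\,\ln\ln n}\bigr)\bigr\}.$$
*For every $n$-qubit pure state $\psi$, there are finitely many $x_l\in Z(\psi)$ and a probability vector $(w_l)$ satisfying*
$$\sum_l w_l|x_l\rangle\langle x_l|\ \ge\ \frac{I-|\psi\rangle\langle\psi|}{2^nK_n}.\tag{1}$$

Taking traces shows that the coefficient on the right cannot exceed $1/(2^n-1)$, even for entangled unit vectors $x_l$.

In an *adaptive design*, the filter at each moment may depend on earlier counts and on independent randomness, while the total time is fixed. A design *succeeds* if it rejects $H_0$ with probability at most $\alpha$ under $H_0$, and with probability at least $1-\alpha$ when $\sigma=|\psi\rangle\langle\psi|$. Put
$$\nu=2^{-n}\lambda\varepsilon,\qquad t_0=\frac{\nu+\delta}{\nu^2}\ln\frac1\alpha .$$

**Theorem 2.** *Let $\lambda>0$ and $\delta\ge0$ be known, $0<\varepsilon\le1/2$, and $0<\alpha\le1/4$.*

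*(i) For every $\psi$, a nonadaptive design with product filters succeeds in time $8K_n^2t_0$, and in time $K_nt_0$ if $\delta=0$.*

*(ii) For the GHZ state, every successful adaptive design with product filters of any rank takes time at least $t_0/12$.*

*(iii) If $\delta=0$ and $\varepsilon\le2^{-n}$, then for every $\psi$, every successful adaptive design with rank-one filters, entangled or not, takes time at least $t_0/6$.*

Below, $a\lesssim b$ means $a\le Cb$ with an absolute constant $C$. Inner products are conjugate-linear in the first argument. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

## III. Dual form of the allocation problem

### A. Formulation

Let $\psi$ be a unit vector on $m$ qubits, and let $W$ be a linear map from their space to a finite-dimensional Hilbert space. Call $(\psi,W)$ *admissible* if $2^m\|Wx\|^2\le1$ for all $x\in Z(\psi)$. Put
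$$\Phi(\psi,W)=\|W\|_2^2-\|W\psi\|^2 .$$
Let $K\ge1$ be the least number bounding $\Phi$ on all admissible pairs with $m\le n$. We will see that $K\le n$.

Let $\rho$ be a density matrix supported on the orthogonal complement of an $n$-qubit target. Taking $W$ proportional to $\rho^{1/2}$ gives
$$\max_{x\in Z(\psi)}\langle x|\rho|x\rangle\ge\frac1{2^nK}.$$
The minimax theorem, applied to the compact convex hull of the projections $|x\rangle\langle x|$, then gives (1) with $K$ in place of $K_n$. It therefore suffices to prove $K\le K_n$.

**Lemma 1.** *If $(\psi,W)$ is admissible, $\varphi\perp\psi$, and $\Lambda$ is a tensor product of positive definite one-qubit operators, then*
$$\|W\varphi\|^2\le(2^{-m}\operatorname{Tr}\Lambda)\,\langle\varphi|\Lambda^{-1}|\varphi\rangle .$$

*Proof.* For any two orthogonal vectors, there is an orthonormal basis of product vectors, each orthogonal to at least one of the two [9]. Indeed, the one-qubit marginal of their outer product is traceless, so it has zero diagonal in some orthonormal basis. Conditioning on that basis preserves orthogonality, and one proceeds by induction.

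Take such a basis $\{x\}$ for $\Lambda^{1/2}\psi$ and $\Lambda^{-1/2}\varphi$. In the expansion
$$\varphi=\sum_x\langle x|\Lambda^{-1/2}\varphi\rangle\,\Lambda^{1/2}x,$$
every nonzero term is a product vector orthogonal to $\psi$. For these terms, $\|W\Lambda^{1/2}x\|^2\le2^{-m}\langle x|\Lambda|x\rangle$. The Cauchy–Schwarz inequality finishes the proof. ∎

### B. Loss caused by measuring one qubit

An *axis* is a traceless Hermitian one-qubit operator $X$ with $X^2=I$. Let $P_\pm=|x_\pm\rangle\langle x_\pm|$ be its spectral projections, and put $b=\langle\psi|X|\psi\rangle$ and $\pi_\pm=(1\pm b)/2$. Let $\psi_\pm$ be the normalized conditional states of the other qubits, and let $W_\pm=\sqrt2\,W(x_\pm\otimes\cdot)$. If $(\psi,W)$ is admissible, so is $(\psi_\pm,W_\pm)$. Terms with $\pi_\pm=0$ are always omitted.

Define the *loss* by
$$\ell=\sum_\pm\frac{\|WP_\pm\psi\|^2}{\pi_\pm}-\|W\psi\|^2 .\tag{2}$$
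It vanishes if $|b|=1$. Otherwise it equals $\|We\|^2$ for the unit vector $e=(X-b)\psi/\sqrt{1-b^2}$, which is orthogonal to $\psi$. Hence $0\le\ell\le1$ by Lemma 1.

Every qubit has an axis with $b=0$, and for such an axis
$$\Phi(\psi,W)=\ell+\tfrac12\sum_\pm\Phi(\psi_\pm,W_\pm).\tag{3}$$
Thus $K\le n$. This is the argument of [8] in dual form.

Replacing $W$ by $W(I-|\psi\rangle\langle\psi|)$ preserves admissibility, $\Phi$ and $\ell$. When $W\psi=0$, we have
$$\|W\|\le1,\qquad \|W\|_2^2\le K,\qquad \ell\le2\|WX\psi\|^2+2b^2.\tag{4}$$
The last bound follows by separating the cases $b^2\le1/2$ and $b^2>1/2$.

## IV. Joint bound on the losses

We assume that $n$ is larger than an absolute constant. Smaller $n$ are covered by $K\le n$ and the choice of $C_0$. Fix
$$L=\lceil\log_2n\rceil,\quad r=\exp\bigl(2\sqrt{\ln n\,\ln\ln n}\bigr),\quad q=1/r,\quad\kappa=4r^2L^2 .$$
Consider an admissible pair on $m\le n$ qubits with $W\psi=0$, and an arbitrary axis $X_i$ on each qubit $i$. Write $\ell_i,b_i,\pi_{i,\pm},\psi_{i,\pm}$ for the quantities above.

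### A. Potential

Traceless Hermitian $2\times2$ matrices form a Euclidean space under $\frac12\operatorname{Tr}$, and the Euclidean norm $|\cdot|$ equals the operator norm. For a tuple $T=(T_j)$ of such matrices, put $|T|^2=\sum_j|T_j|^2$. Define
$$\Psi(\psi)=\min_{T:\ |T_j|\le1}\Bigl\{\langle\psi|\bigotimes_j(I+T_j)|\psi\rangle+\kappa|T|^2\Bigr\}\in[0,1].$$
From now on, $T$ is a minimizer and $R=\bigotimes_j(I+T_j)$. Then
$$\kappa|T|^2\le1,\qquad\langle\psi|R|\psi\rangle\le1.\tag{5}$$
Set
$$\Delta_i=\Psi(\psi)-\sum_\pm\pi_{i,\pm}\Psi(\psi_{i,\pm}),\qquad D=\kappa+2+\sum_i(\Delta_i+b_i^2).$$

### B. Splitting of the one-qubit errors

Let $A$ be a random set containing each qubit independently with probability $q$. Put $R_A=\bigotimes_{j\in A}(I+rT_j)$, acting as the identity outside $A$. This operator is positive definite, and $\mathbb E_AR_A=R$. Let $\Pi_A$ be its spectral projection for $[1/2,\infty)$. Define
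$$\varphi_i=\mathbb E_A\bigl[1_{i\notin A}\,\Pi_A\bigr]X_i\psi,\qquad u_i=(1-q)X_i\psi-\varphi_i,$$
$$\Gamma_{ij}=\mathbb E_A\bigl[1_{i,j\notin A}\langle\psi|X_i\Pi_AX_j|\psi\rangle\bigr].$$
The matrix $\Gamma$ is real and symmetric. By convexity of the squared norm, it dominates the Gram matrix of the $\varphi_i$.

The next two lemmas are proved in Appendices A and B.

**Lemma 2.** *We have $\sum_i\Delta_i\ge-2$, and hence $D\ge\kappa+\sum_ib_i^2$. Every positive semidefinite $m\times m$ matrix $\Omega$ satisfies*
$$\operatorname{Tr}\Gamma\Omega\lesssim\operatorname{Tr}\Omega+D\sqrt{\|\Omega\|\operatorname{Tr}\Omega}.$$
*In particular, $\|\Gamma\|\lesssim D$.*

**Lemma 3.** *We have $\sum_i\|Wu_i\|^2\lesssim LD$.*

Put $s=\sum_i\|W\varphi_i\|^2$. By (4) and these lemmas,
$$\sum_i\ell_i\lesssim s+LD.\tag{6}$$
If $s>0$, let $v_i=W\varphi_i/\sqrt s$ and $\Omega_{ij}=\langle v_i,v_j\rangle$. Since $\|W\|\le1$, Lemma 2 gives
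$$\operatorname{Tr}\Omega=1,\qquad\|\Omega\|\lesssim D/s,\qquad\operatorname{Tr}\Gamma\Omega\lesssim1+D^{3/2}s^{-1/2}.\tag{7}$$
Moreover,
$$\sqrt s=\sum_i\langle v_i,W\varphi_i\rangle\le\|W\|_2\Bigl\|\sum_i|\varphi_i\rangle\langle v_i|\Bigr\|_2\le\sqrt{K\operatorname{Tr}\Gamma\Omega}.$$
If $s\le D^3$, it follows that $s\lesssim KD^{3/2}s^{-1/2}$, that is,
$$s\lesssim K^{2/3}D.\tag{8}$$

### C. Recursion

By (6) and (8), we can fix $B=C_1(L+K^{2/3})$, with $C_1$ absolute, so that
$$\sum_i\ell_i\le BD+Cs\,1_{s>D^3}.\tag{9}$$
Let $S_m$ be the least nonnegative number such that
$$\sum_i\ell_i\le S_m+BD\tag{10}$$
for all admissible pairs on at most $m$ qubits and all axes. The sequence $S_m$ is nondecreasing, and $S_m\le m$.

The main estimate is proved in Appendix C.

**Lemma 4.** *If $s>D^3$, then*
$$s\lesssim L\,S_{\lfloor m/\sqrt r\rfloor}+S_m/\sqrt r+B\kappa L+LK/r .$$

*Proof of Theorem 1.* Insert Lemma 4 into (9), take the supremum over pairs and axes, and absorb the term $S_m/\sqrt r$. This gives
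$$S_m\le CL\bigl(S_{\lfloor m/\sqrt r\rfloor}+B\kappa+K/r\bigr).\tag{11}$$
Starting from $n$, the index reaches zero in at most $1+\sqrt{\ln n/\ln\ln n}$ iterations.

Next choose all axes with $b_i=0$, and average (3) over $i$. Using (10) and the definition of $\Delta_i$, induction on $m$ gives
$$\Phi(\psi,W)\le\bigl(S_n+B(\kappa+2)\bigr)\sum_{k=1}^m\frac1k+B\Psi(\psi).$$
Thus $K\lesssim L(S_n+B\kappa)$. Together with (11), this yields
$$K\le G\,(B\kappa+K/r),\qquad G=(CL)^{3+\sqrt{\ln n/\ln\ln n}}=r^{1/2+o(1)}.$$
For large $n$ we have $G\le r/2$. Hence $K\le rB\kappa\lesssim r^3L^3K^{2/3}$, and so $K\lesssim r^9L^9$. This proves $K\le K_n$. ∎

## V. Design I (known flux)

Measure each $x_l$ of Theorem 1 for the time $w_lt$. The total count is Poisson distributed. Its mean is $\delta t$ for the target, and at least $(\delta+\nu')t$ under $H_0$, where $\nu'=\nu/K_n$.

Use the likelihood ratio test with threshold one between these two means. It rejects $H_0$ for small counts, so the smallest mean allowed by $H_0$ is the worst case. The sum of its two error probabilities is at most the Bhattacharyya coefficient
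$$\exp\Bigl[-\frac t2\bigl(\sqrt{\delta+\nu'}-\sqrt\delta\bigr)^2\Bigr]\le\exp\Bigl[-\frac{t\nu'^2}{8(\delta+\nu')}\Bigr].$$
This is at most $\alpha$ for $t=8K_n^2t_0$. If $\delta=0$, reject $H_0$ exactly when there is no count. The only possible error then has probability at most $e^{-\nu't}$. This proves Theorem 2(i).

## VI. Design II (unknown flux, no dark counts)

Let $\delta=0$. Following [1], add a total flux measurement $P=I$, here for the time $2^{-n}t$. Reject $H_0$ if there is no anti-coincidence count and the flux count is at least
$$k_0=\Bigl\lceil\frac{\ln(1/\alpha)}{\ln(1+\varepsilon/K_n)}\Bigr\rceil .$$
Under $H_0$, the ratio of the anti-coincidence mean to the flux mean is at least $\varepsilon/K_n$. Conditioning on the sum of the two counts bounds the rejection probability by $(1+\varepsilon/K_n)^{-k_0}\le\alpha$, for every $\lambda$.

For the target, the Poisson lower tail bound gives power at least $1-\alpha$ once $2^{-n}\lambda t\ge8k_0$. Thus a time $O(K_nt_0)$ again suffices, and the decision rule does not use $\lambda$.

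## VII. Comparison with adaptive designs

Fix a state $\sigma_0$ in $H_0$. For a given filter, let $\mu$ and $\mu'$ be the intensities under $\psi$ and $\sigma_0$. The relative entropy between the two laws of the counting record is the expected time integral of
$$\mu\ln(\mu/\mu')-\mu+\mu'\le(\mu-\mu')^2/\mu'.$$
By data processing, a successful design of total time $t$ satisfies
$$t\,\sup_P\frac{(\mu-\mu')^2}{\mu'}\ge(1-2\alpha)\ln\frac{1-\alpha}\alpha\ge\frac13\ln\frac1\alpha .\tag{12}$$

For (ii), let $\psi^\pm=(|0^n\rangle\pm|1^n\rangle)/\sqrt2$. The target is $\psi^+$, and $\sigma_0$ mixes $\psi^+$ and $\psi^-$ with weights $1-\varepsilon$ and $\varepsilon$. A product filter has $|\langle0^n|P|1^n\rangle|\le2^{-n}$, so $|\mu-\mu'|\le2\nu$. Since $\varepsilon\le1/2$, we also have $\mu'\ge|\mu-\mu'|+\delta$. The supremum in (12) is therefore at most $4\nu^2/(\nu+\delta)$, which proves (ii).

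For (iii), take
$$\sigma_0=(1-\varepsilon)|\psi\rangle\langle\psi|+\varepsilon\,\frac{I-|\psi\rangle\langle\psi|}{2^n-1}.$$
For a rank-one filter, put $a=\langle\psi|P|\psi\rangle$ and $a'=(1-a)/(2^n-1)$. The ratio in (12) is $\lambda\varepsilon^2(a-a')^2/((1-\varepsilon)a+\varepsilon a')$. It is at most $2\lambda\varepsilon^2$ if $a\ge a'$, and at most $\lambda\varepsilon a'$ otherwise. Both bounds are at most $2\nu$, which proves (iii).

## VIII. Conclusion

For every $n$-qubit target, product anti-coincidence vectors perform within a factor $n^{o(1)}$ of the best entangled ones. In the worst case over targets, one fixed time allocation is optimal up to such a factor among all adaptive product-filter designs, with or without dark counts.

The power is guaranteed at the ideal target, and the proof does not provide an efficient way to compute the allocation. It remains open whether $K_n$ can be replaced by a constant.

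## Appendix A: Proof of Lemma 2

Put $E_j=I+T_j$, $\chi=R^{1/2}\psi$ and $Y_j=E_j^{-1/2}X_jE_j^{-1/2}$. By (5), we have $|T_j|\le1/2$, $\|\chi\|\le1$ and $\|Y_j\|\le2$. Define a real symmetric matrix $H$ by $H_{ii}=0$ and
$$H_{ij}=\langle\chi|Y_iY_j|\chi\rangle=\langle\psi|X_iX_j\bigotimes_{k\ne i,j}E_k|\psi\rangle\qquad(i\ne j).$$
Let $\mu\ge0$ be its largest eigenvalue. Stationarity of the minimizer under rescaling of $T_i$ gives
$$\langle\chi|E_i^{-1}|\chi\rangle=\|\chi\|^2+2\kappa|T_i|^2 .$$

Fix $i$ and a real vector $d$ with $d_i=0$ and $\sum_j|d_j|\le1/2$. Use $(T_j\mp d_jX_j)_{j\ne i}$ as a competitor in the definition of $\Psi(\psi_{i,\pm})$. By (5), the average penalty is at most
$$\kappa|T|^2+\kappa|d|^2+2\sqrt\kappa\,|b_i|\,|d| .$$

Let $Y_d=\sum_jd_jY_j$, so that $\|Y_d\|\le1$. The operators $I\mp d_jY_j$ commute and are positive semidefinite. Hence
$$\prod_j(I\mp d_jY_j)\le e^{\mp Y_d}\le I\mp Y_d+Y_d^2 .$$
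The average of the first term in the potential is therefore at most
$$\sum_\pm\Bigl\langle\chi\Bigm|\frac{E_i^{-1}\pm Y_i}2\,(I\mp Y_d+Y_d^2)\Bigm|\chi\Bigr\rangle\le\|\chi\|^2+2\kappa|T_i|^2-(Hd)_i+2\|Y_d\chi\|^2 .$$
Also $\|Y_d\chi\|^2\le(\mu+4)|d|^2$.

Taking $d=0$ gives $\Delta_i\ge-2\kappa|T_i|^2$, and so $\sum_i\Delta_i\ge-2$. For general $d$, we obtain
$$\Delta_i+b_i^2+2\kappa|T_i|^2\ge(Hd)_i-(2\mu+4\kappa)|d|^2.\tag{A1}$$

Replacing $\Omega$ by its real part and rescaling, we may assume that $\Omega$ is real and $\|\Omega\|=1$. Put $\omega=\operatorname{Tr}\Omega$, and label the qubits so that $\Omega_{ii}$ is nondecreasing. For the index $i$, choose
$$d^{(i)}_j=1_{j>i}\,\frac{\Omega_{ij}}{4\sqrt\omega}.$$
If $\Omega_{ii}=0$, this vector vanishes. Otherwise there are at most $\omega/\Omega_{ii}$ indices $j>i$, and $\sum_j\Omega_{ij}^2\le\Omega_{ii}$. Thus $\sum_j|d^{(i)}_j|\le1/4$. Moreover, $\sum_i|d^{(i)}|^2\le1/32$. Summing (A1) over $i$ gives
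$$\frac{\operatorname{Tr}H\Omega}{8\sqrt\omega}\le D+\frac\mu{16}.$$
The projection onto a top eigenvector of $H$ yields $\mu\le16D$. Consequently $\operatorname{Tr}H\Omega\le16D\sqrt\omega$.

Finally, $\Pi_A\le2R_A$. Replacing $\Pi_A$ by $R_A$ in the definition of $\Gamma$ gives off-diagonal entries $(1-q)^2H_{ij}$ and diagonal entries at most $2$. Hence $\Gamma\le2(1-q)^2H+4I$, and the lemma follows. ∎

## Appendix B: Proof of Lemma 3

Let
$$\Lambda=\mathbb E_AR_A^{-L}=\bigotimes_j\bigl[(1-q)I+q(I+rT_j)^{-L}\bigr].$$
Since $rL|T_j|\le1/2$, Taylor expansion and (5) give
$$2^{-m}\operatorname{Tr}\Lambda\le\exp(Cqr^2L^2|T|^2)\lesssim1 .$$
The operators $R_A$, $\Pi_A$, $R$ and $\Lambda$ all commute. We have $u_i=O_iX_i\psi$, where $O_i=\mathbb E_A[1_{i\notin A}(I-\Pi_A)]$. From $I-\Pi_A\le(2R_A)^{-L}$, we get $O_i^2\le O_i\le2^{-L}\Lambda$. Hence
$$\langle u_i|\Lambda^{-1}|u_i\rangle\le1/n .$$

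To use Lemma 1, we must remove the overlap $c_i=\langle\psi|u_i\rangle$. Let $\Pi'$ be the spectral projection of $R$ for $[0,1+1/L]$. By (5) and Markov's inequality, $\langle\psi|\Pi'|\psi\rangle\ge1/(L+1)$. Jensen's inequality gives $\Lambda^{-1}\le R^L$. Thus $\eta=\Pi'\psi/\langle\psi|\Pi'|\psi\rangle$ satisfies
$$\langle\psi|\eta\rangle=1,\qquad\|\eta\|^2\le L+1,\qquad\langle\eta|\Lambda^{-1}|\eta\rangle\le e(L+1).$$
Apply Lemma 1 to $u_i-c_i\eta$, and apply $\|W\|\le1$ to $c_i\eta$. We obtain $\|Wu_i\|^2\lesssim1/n+L|c_i|^2$.

Now $c_i=(1-q)b_i-\langle\psi|\varphi_i\rangle$, and $\sum_i|\langle\psi|\varphi_i\rangle|^2\le\|\Gamma\|$. Lemma 2 gives $\sum_i|c_i|^2\lesssim D$, which completes the proof. ∎

## Appendix C: Proof of Lemma 4

Since $s>D^3$ and $D\ge\kappa$, the relations (7) give
$$\operatorname{Tr}\Gamma\Omega\lesssim1,\qquad\|\Omega\|\lesssim\kappa^{-2}.\tag{C1}$$
We write $\sqrt s$ as the covariance of two martingales and estimate it step by step.

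### 1. A random sequential measurement

Choose a uniformly random order $i_1,\dots,i_m$ of the qubits and an independent $N\sim\mathrm{Bin}(m,q)$. Then $A=\{i_1,\dots,i_N\}$ has the law used in Section IV. Give each qubit $i\in A$ a fixed axis commuting with $T_i$. Give each other qubit an independent uniformly random axis. On every qubit, choose an eigenvector $z_i$ of its axis by a fair coin. Denote this law by $\mathbb P$ and its expectation by $\mathbb E$.

Let $\mathcal F_k$ be generated by $N$ and $(i_j,z_{i_j})_{j\le k}$. Put
$$y_k=\bigotimes_{j\le k}z_{i_j},\qquad z=y_m,\qquad p_k=2^k\|\langle y_k|\psi\rangle\|^2 .$$
The process $p_k$ is a $\mathbb P$-martingale with $p_0=1$. The law of the outcomes when $\psi$ is measured is $\mathbb P_\psi=p_m\mathbb P$, with expectation $\mathbb E_\psi$.

When $p_k>0$, let $\psi^{(k)}$ be the normalized conditional state, and let $W^{(k)}=2^{k/2}W(y_k\otimes\cdot)$. This pair is admissible. *Step $k$*, for $0\le k<m$, measures the qubit $i_{k+1}$. Write $\ell_{(k)},b_{(k)},\Delta_{(k)}$ for its loss, bias and potential decrement. Given $\mathcal F_k$, the next qubit is uniform among the remaining ones, and that qubit and its axis have the same law under $\mathbb P$ and $\mathbb P_\psi$.

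Put $J=6L$ and $\tau_0=0$. For $1\le j\le J$, let $\tau_j$ be the first $k\le m$ with $p_k<2^{-j}$, or $\infty$ if there is none. Then
$$\mathbb P_\psi(\tau_j<\infty)=\mathbb E[p_{\tau_j};\tau_j<\infty]\le2^{-j}.\tag{C2}$$
For $0\le j<J$, *stage $j$* consists of the steps $\tau_j\le k<\tau_{j+1}$. In this stage, $p_k\ge2^{-j-1}$.

### 2. The two martingales

Let $h=Wz/\langle\psi|z\rangle$ and $h_k=\mathbb E_\psi[h|\mathcal F_k]$. Averaging the unmeasured projections gives $h_k=W^{(k)}\psi^{(k)}/\sqrt{p_k}$. In particular, $h_0=0$. Write $dh_k=h_{k+1}-h_k$. Given the next qubit and its axis, (2) shows that $\sum_\pm\pi_\pm\|dh_k\|^2=\ell_{(k)}/p_k$, while $p_{k+1}=2\pi_\pm p_k$. Therefore
$$\sum_k\mathbb E_\psi\|dh_k\|^2\le\|W\|_2^2\le K,\qquad\|dh_k\|^2\le2/p_{k+1}.\tag{C3}$$
For every event $\mathcal C\in\mathcal F_k$ on which $p_k>0$, we also have
$$\mathbb E_\psi\bigl[1_{\mathcal C}\|dh_k\|^2\bigr]=\mathbb E\bigl[1_{\mathcal C}\,\ell_{(k)}\bigr].\tag{C4}$$

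Define $\xi\in\{0,1\}$ by $\Pi_Az=\xi z$. It is determined by the first $N$ steps. With $P_i=|z_i\rangle\langle z_i|$, put
$$\gamma_i=\frac32\,\frac{\langle z|X_i(I-P_i)|\psi\rangle}{\langle z|\psi\rangle}\quad(i\notin A),\qquad g=\xi\sum_{i\notin A}\overline{\gamma_i}\,v_i .$$
If $p_N>0$, the denominator is almost surely nonzero. If $p_N=0$, the numerators vanish too. Thus no terms are lost when we pass between $\mathbb E_\psi$ and $\mathbb E$.

As in the inversion of random one-qubit measurements [11], a uniformly random rank-one projection $P$ and an axis $X$ satisfy
$$2\,\mathbb EP=I,\qquad 3\,\mathbb E\,PX(I-P)=X,\qquad\tfrac92\,\mathbb E\,(I-P)XPX(I-P)=\tfrac32I .$$
Hence $\mathbb E_\psi[\xi\gamma_ih|A]=W\Pi_AX_i\psi$. Likewise, $\mathbb E_\psi[\xi\gamma_i\overline{\gamma_j}|A]$ equals $\langle\psi|X_j\Pi_AX_i|\psi\rangle$ for $i\ne j$, and $3/2$ times this value for $i=j$. By (C1),
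$$\mathbb E_\psi\langle g,h\rangle=\sqrt s,\qquad\mathbb E_\psi\|g\|^2\le\operatorname{Tr}\Gamma\Omega+\tfrac12\lesssim1.\tag{C5}$$
With $g_k=\mathbb E_\psi[g|\mathcal F_k]$ and $dg_k=g_{k+1}-g_k$, it follows that
$$\sqrt s\le\sum_k\mathbb E_\psi\bigl[\|dg_k\|\,\|dh_k\|\bigr].\tag{C6}$$

For $k\ge N$ and $i\notin A$, put $\gamma_{i,k}=\mathbb E_\psi[\gamma_i|\mathcal F_k]$. Then
$$\|g_k\|^2\le\|\Omega\|\sum_{i\notin A}|\gamma_{i,k}|^2.\tag{C7}$$
If qubit $i$ is not yet measured, then $\gamma_{i,k}=\langle\psi^{(k)}|X_i|\psi^{(k)}\rangle$. If it is measured, let $\rho$ be its state conditioned on the other $k-1$ outcomes. Let $\beta$ be the Bloch vector of $\rho$, and let $\zeta$ be the cosine of the angle between $\beta$ and the Bloch vector of $z_i$. Then
$$|\gamma_{i,k}|=\frac32\,\frac{|\operatorname{Tr}\rho P_iX_i(I-P_i)|}{\operatorname{Tr}\rho P_i}\le\frac32\,\frac{|\beta|\sqrt{1-\zeta^2}}{1+|\beta|\zeta}.\tag{C8}$$
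For $k=m$, we have $|\beta|=1$, and $\zeta$ has density $(1+\zeta)/2$ under $\mathbb P_\psi$. The integral $\int_{-1}^1(1-\zeta^2)^{3/2}(1+\zeta)^{-2}d\zeta$ is finite, so $\mathbb E_\psi[|\gamma_i|^3|A]\lesssim1$. By (C7) and Minkowski's inequality,
$$(\mathbb E_\psi\|g\|^3)^{2/3}\lesssim m.\tag{C9}$$

### 3. The steps at which $g_k$ is large

Define the $\mathcal F_k$-measurable event
$$\mathcal C_k=\{k<\tau_J\}\cap\{k<N\ \text{ or }\ \|g_k\|>1/r\}.$$
We first show that
$$\sum_k\mathbb P(\mathcal C_k)\lesssim m/r.\tag{C10}$$

Put $\theta=1/J$. Terms with $p_k=0$ are read as zero. Since
$$\tfrac12\bigl[(1+b)^\theta+(1-b)^\theta\bigr]\le1-\tfrac12\theta(1-\theta)b^2,$$
telescoping $\mathbb Ep_k^\theta$ gives
$$\sum_k\mathbb E\bigl[p_k^\theta b_{(k)}^2\bigr]\le4J.\tag{C11}$$
Let $\beta_k$ be the Bloch vector of qubit $i_{k+1}$ in $\psi^{(k)}$. Put $V_k=\mathbb E[1_{k\ge N}\,p_k^\theta|\beta_k|^2]$ and $V_{-1}=0$. A uniformly random axis has mean squared bias $|\beta_k|^2/3$, so $\sum_kV_k\le12J$.

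Given $N$, the pairs $(i_j,z_{i_j})$ with $j>N$ are exchangeable under $\mathbb P$. In the expectation of $p_k^\theta\sum_{i\notin A}|\gamma_{i,k}|^2$, we may therefore treat each unmeasured qubit as the next one, and each measured qubit as the latest one.

For the next qubit, $|\gamma_{i,k}|\le|\beta_k|$. For the latest one, $p_k=p_{k-1}(1+|\beta_{k-1}|\zeta)$, where $\zeta$ is uniform on $[-1,1]$ under $\mathbb P$. Use (C8) and $1-\zeta^2\le2(1+|\beta_{k-1}|\zeta)$. The average of $p_k^\theta|\gamma_{i,k}|^2$ over $\zeta$ is then at most
$$Cp_{k-1}^\theta|\beta_{k-1}|^2\int_{-1}^1(1-|\zeta|)^{\theta-1}d\zeta\lesssim Jp_{k-1}^\theta|\beta_{k-1}|^2 .$$
Consequently,
$$\sum_k\mathbb E\Bigl[1_{k\ge N}\,p_k^\theta\sum_{i\notin A}|\gamma_{i,k}|^2\Bigr]\lesssim m\sum_k(V_k+JV_{k-1})\lesssim mJ^2 .$$
On $\{k<\tau_J\}$ we have $2p_k^\theta\ge1$. By (C7), Markov's inequality and (C1),
$$\sum_k\mathbb P(\mathcal C_k)\lesssim\mathbb EN+r^2\|\Omega\|\,mJ^2\lesssim m/r .$$
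This proves (C10).

Next apply (10) to the conditional pair, and average over the next qubit and its axis:
$$\mathbb E[\ell_{(k)}|\mathcal F_k]\le\frac{S_{m-k}+B\kappa}{m-k}+BU_k+B\,\mathbb E[b_{(k)}^2|\mathcal F_k],$$
where
$$U_k=\frac2{m-k}+\mathbb E[\Delta_{(k)}|\mathcal F_k].$$
Lemma 2 gives $U_k\ge0$. Under $\mathbb P_\psi$, the expected decrements telescope, and $0\le\Psi\le1$. Hence (C2) gives
$$\mathbb E\sum_{k\in\text{stage }j}U_k\le2^{j+1}\,\mathbb E_\psi\sum_{k\ge\tau_j}U_k\lesssim L .$$
The bias terms before $\tau_J$ sum to at most $8J$ by (C11). For the terms $S_{m-k}/(m-k)$, use the harmonic sum when $m-k\le m/\sqrt r$, and use (C10) otherwise. We obtain
$$M:=\sum_k\mathbb E\bigl[1_{\mathcal C_k}\ell_{(k)}\bigr]\lesssim L\,S_{\lfloor m/\sqrt r\rfloor}+S_m/\sqrt r+B\kappa L.\tag{C12}$$

### 4. The steps at which $g_k$ is small

We use a discrete form of Tanaka's local time argument. Put $a_j=2^{j/2}/r$ and $f_j(v)=\sqrt{a_j^2+\|v\|^2}$. This function is convex, and its real Hessian is at least $1/(12a_j)$ on the ball of radius $2a_j$. For $\|v\|\le a_j$, Taylor's formula gives
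$$f_j(v+w)-f_j(v)-f_j'(v)w\ge\tfrac1{24}\min\{\|w\|^2/a_j,\ \|w\|\}.$$
For all other $v$, the left side is nonnegative. Sum along the martingale $g_k$ from time $\tau_j$. The linear terms have mean zero, and $f_j(g)-f_j(g_{\tau_j})\le\|g\|$. By (C2) and (C5),
$$\mathbb E_\psi\sum_{k\ge\tau_j}1_{\|g_k\|\le a_j}\min\Bigl\{\frac{\|dg_k\|^2}{a_j},\|dg_k\|\Bigr\}\le24\,\mathbb E_\psi\bigl[\|g\|;\tau_j<\infty\bigr]\lesssim2^{-j/2}.\tag{C13}$$

### 5. Summation

We divide the terms of (C6) into five classes.

**(a) Steps with $k\ge\tau_J$.** By (C2), (C9) and Hölder's inequality, the expected sum of $\|dg_k\|^2$ over these steps is at most
$$\mathbb E_\psi[\|g\|^2;\tau_J<\infty]\lesssim m2^{-J/3}\le1/n .$$
By (C3) and Cauchy–Schwarz, their contribution is $\lesssim\sqrt{K/n}\le1$.

**(b) Steps at which $\mathcal C_k$ holds.** By (C4) and (C5), their contribution is $\lesssim\sqrt M$.

Every remaining step lies in a stage $j<J$ and has $\|g_k\|\le1/r\le a_j$.

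**(c) Remaining steps with $\|dg_k\|\le a_j$.** By (C13), the expected sum of $\|dg_k\|^2$ is $\lesssim\sum_ja_j2^{-j/2}=J/r$. By (C3), their contribution is $\lesssim\sqrt{KJ/r}$.

**(d) Remaining steps with $\|dg_k\|>a_j$ and $k+1<\tau_{j+1}$.** Here $\|dh_k\|\le2^{1+j/2}$ by (C3). By (C13), each stage contributes $O(1)$, so the total is $\lesssim J$.

**(e) Remaining steps with $\|dg_k\|>a_j$ and $k+1=\tau_{j+1}$.** There are at most $J$ such steps on any path. Membership in this class is $\mathcal F_{k+1}$-measurable, and $p_{k+1}\|dh_k\|^2\le2$. Changing measure to $\mathbb P$ bounds the expected sum of $\|dh_k\|^2$ by $2J$. By (C5), their contribution is $\lesssim\sqrt J$.

Thus $s\lesssim M+KJ/r+J^2$. Since $J=6L$, the bound (C12) proves Lemma 4. ∎
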